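\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Et}{\tilde{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[1]{|#1\rangle\!\langle#1|}
\newcommand{\deff}[1]{\textbf{\emph{#1}}}
\newcommand{\leqt}[1]{\stackrel{\text{#1}}{\leq}}
\newcommand{\eqt}[1]{\stackrel{\text{#1}}{=}}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\title{Limits of approximate degradability bounds\\ via weak monotonicity and random unitaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

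\begin{document}
\maketitle

\begin{abstract}
Berta, Lami, and Tomamichel proved that the quantum capacity of a finite-dimensional $\e$-degradable channel with environment $E$ exceeds its coherent information by at most $3\e\log|E|$, up to dimension-independent terms. We ask how far the coefficient $3$ can be lowered. Our main general result is a continuity relation for tensor powers of two channels that are marginals of a common channel. Combining it with two random constructions, we show that: (1)~the coefficient can be lowered to $1$, even if the quantum capacity is replaced by the private capacity; (2)~for the private capacity, $1$ is optimal for every $\e>0$; (3)~for the quantum capacity, no coefficient below $2/3$ works for all $\e$; (4)~if the coherent information is replaced by the additive quantity $U_\Theta$ of Sutter et al., the optimal coefficient is $1$ for both capacities; and (5)~both capacities of an $\e$-antidegradable channel with output $B$ are at most $\e\log|B|$ up to dimension-independent terms, again with the optimal coefficient. The exact coefficient in~(3), which lies in $[2/3,1]$, is left open.
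\end{abstract}

\tableofcontents

\section{Introduction}

Let $\NN=\NN_{A\to B}$ be a quantum channel with complementary channel $\NN^c=\NN^c_{A\to E}$. Throughout, all systems are finite dimensional and all logarithms are natural. We write $S(\rho)$ for the von Neumann entropy of a state and $H(B)$ for that of a system. The \deff{coherent information} of $\NN$ is
\begin{equation}
I_c(\NN)\coloneqq\max_\rho\big\{S(\NN(\rho))-S(\NN^c(\rho))\big\}\,,
\end{equation}
and its \deff{quantum} and \deff{private capacities} are given by~\cite{Lloyd,Shor,Devetak,CWY}
\begin{equation}
Q(\NN)=\sup_n\frac1n\,I_c\big(\NN^{\otimes n}\big)\,,\qquad
P(\NN)=\sup_n\frac1n\max_{\omega}\big\{I(X:B^n)-I(X:E^n)\big\}\,,
\label{eq:capacities}
\end{equation}
where $\omega=\omega_{XA^n}$ ranges over input states with $X$ classical. One always has $I_c\leq Q\leq P$, and the three quantities coincide for degradable channels~\cite{DevetakShor,Smith}.

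Sutter, Scholz, Winter, and Renner~\cite{Sutter} showed that this collapse is robust. A channel $\Theta_{B\to\Et}$, with $\Et\simeq E$, is an \deff{$\boldsymbol{\e}$-degrading channel} for $\NN$ if
\begin{equation}
\tfrac12\big\|\NN^c-\Theta\circ\NN\big\|_\diamond\leq\e\,.
\end{equation}
In this case $\NN$ is called $\e$-degradable, and both of its capacities are close to $I_c(\NN)$ and to the additive quantity
\begin{equation}
U_\Theta(\NN)\coloneqq\max_\rho\big\{S(\NN(\rho))-S\big((\Theta\circ\NN)(\rho)\big)\big\}\,.
\end{equation}
This has become a standard way of estimating capacities; see~\cite{LLS} and, for a recent development, \cite{Quadratic}. Berta, Lami, and Tomamichel~\cite[Proposition~10]{BLT} sharpened the estimates for the quantum capacity to
\begin{align}
Q(\NN)&\leq U_\Theta(\NN)+\e\log\big(|E|^2-1\big)+h_2(\e)\,,\label{eq:BLT1}\\
Q(\NN)&\leq I_c(\NN)+\e\log\big[(|E|-1)^2(|E|+1)\big]+2h_2(\e)\,,\label{eq:BLT2}
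\end{align}
valid for $\e\leq1-|E|^{-2}$ and $\e\leq 1-|E|^{-1}$, respectively, with $h_2$ the binary entropy. The coefficients of $\e\log|E|$ are thus $2$ and $3$. The bounds on the private capacity in~\cite{Sutter} have larger coefficients than their counterparts for the quantum capacity.

Our goal is to find out how far these coefficients can be lowered. The continuity bound for the conditional entropy behind~\eqref{eq:BLT1} and~\eqref{eq:BLT2} is tight~\cite{BLT}, and its recent extension to arbitrary marginals~\cite{Sharp} brings no further gain here. There is, however, a feature of the problem that this bound does not see: the systems $E$ and $\Et$ exist at the same time. Our main general result, Theorem~\ref{thm:main}, exploits this through weak monotonicity. In Section~\ref{sec:applications} we deduce from it that every $\e$-degradable channel obeys
\begin{equation}
I_c(\NN)\leq Q(\NN)\leq P(\NN)\leq I_c(\NN)+\e\log|E|+4g(\e)\,,
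\label{eq:intro_upper}
\end{equation}
where
\begin{equation}
g(\e)\coloneqq(1+\e)\log(1+\e)-\e\log\e\,.
\end{equation}
We obtain the same coefficient $1$ for $U_\Theta$, and for approximately antidegradable channels.

In Section~\ref{sec:limits} we show that little room is left. For every $\e\in(0,1]$ we construct two families of $\e$-degradable channels with $|E|\to\infty$, which satisfy, respectively,
\begin{align}
P(\NN)-I_c(\NN)&\geq\e\log|E|-O(\e\log\log|E|)\,,\label{eq:intro_P}\\
Q(\NN)-I_c(\NN)&\geq\tfrac23\,\e(1-2\e)\log|E|-O(\e\log\log|E|)\,.\label{eq:intro_Q}
\end{align}
Hence the leading term in~\eqref{eq:intro_upper} is optimal, and the best replacement for the coefficient $3$ in~\eqref{eq:BLT2} lies between $2/3$ and $1$. We do not close this last gap. We do show that $2/3$ is optimal within a class of coding strategies that contains ours (Proposition~\ref{prop:barrier}).

Several of our ingredients come from earlier work. The telescoping method is due to Leung and Smith~\cite{LeungSmith}. An average of two conditional entropies with disjoint conditioning systems appears in the symmetric-side-channel capacity of Smith, Smolin, and Winter~\cite{SSW}. Applying the Alicki--Fannes--Winter argument~\cite{AF,Winter} to a whole combination of entropies at once follows Shirokov~\cite{Shirokov}. The channel behind~\eqref{eq:intro_P} is a variant of the one of Leung, Li, Smith, and Smolin~\cite{LLSS}, and the proof of~\eqref{eq:intro_Q} activates a random channel by a symmetric one, in the spirit of~\cite{SmithYard,SmithSmolin}.

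Two obstacles prevent us from using those constructions as they stand. First, the channels of~\cite{LLSS,SmithSmolin} announce a long random string, which counts towards $\log|E|$. We need strings of length $o(\log|E|)$, and we obtain them by concentration arguments of the kind developed for locking~\cite{HLSW,FHS}. Second, the Smith--Yard protocol converts only half of the private information into coherent information. Reaching $2/3$ requires a different channel, in which the receiver and the environment both get side information.

\section{A continuity relation for jointly realisable channels}

We call two channels $\MM_{A\to E}$ and $\tilde\MM_{A\to\Et}$ \deff{jointly realisable} if they are the two marginals of a channel $A\to E\Et$. The main example is the pair $\NN^c$ and $\Theta\circ\NN$. Given classical systems $X,Z$ and a quantum system $Y$, set
\begin{equation}
\phi_1(Y)\coloneqq H(Y)\,,\qquad\phi_2(Y)\coloneqq I(X:Y)\,,\qquad\phi_3(Y)\coloneqq I(X:Y)+H(Y|XZ)\,.
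\end{equation}

\begin{thm}\label{thm:main}
Let $\MM_{A\to E}$ and $\tilde\MM_{A\to\Et}$ be jointly realisable, with $\Et\simeq E$ and $\frac12\|\MM-\tilde\MM\|_\diamond\leq\e$. Apply $\MM^{\otimes n}$ or $\tilde\MM^{\otimes n}$ to a state $\omega_{XZA^n}$ that is classical on $XZ$. Then, for $j\in\{1,2,3\}$ and $b\in\{0,1\}$,
\begin{equation}
\bigg|\phi_j(\Et^n)-\phi_j(E^n)-b\sum_{t=1}^n\big(H(\Et_t)-H(E_t)\big)\bigg|\leq n\big(\e\log|E|+(j+b)\,g(\e)\big)\,.
\label{eq:main}
\end{equation}
\end{thm}

\begin{rem}
For $j=1$ and $b=0$, the corresponding bound for arbitrary pairs of channels has the leading term $2\e\log|E|$ per use~\cite[Lemma~7]{BLT}. Without joint realisability this factor $2$ is needed. Compare the identity on $\C^d$ with the channel that completely depolarises with probability $\e$, and feed two uses with a maximally entangled state. By concavity, the output entropies differ by at least $\e(2-\e)\log d$ per use.
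\end{rem}

We use the Alicki--Fannes--Winter argument in the following form~\cite{AF,Winter,Shirokov}, and recall its short proof.

\begin{lemma}\label{lem:AFW}
Let $f=\sum_ic_if_i$, where each $f_i$ is an entropy or a conditional entropy. Suppose that on states that are classical on $XZ$ the function $f$ takes values in an interval of length $L$. Then any two such states with $\frac12\|\rho-\sigma\|_1\leq\e$ satisfy $|f(\rho)-f(\sigma)|\leq\e L+g(\e)\sum_i|c_i|$.
\end{lemma}

\begin{proof}
Write $\rho-\sigma=\delta(\Delta_+-\Delta_-)$, where $\delta\leq\e$ and $\Delta_\pm$ are states classical on $XZ$. Define a state $\tau$ by $(1+\delta)\tau=\rho+\delta\Delta_-=\sigma+\delta\Delta_+$. The conditional entropy of a mixture exceeds the average conditional entropy by an amount between zero and the entropy of the weights. Hence both
\[
(1+\delta)f_i(\tau)-f_i(\rho)-\delta f_i(\Delta_-)\quad\text{and}\quad(1+\delta)f_i(\tau)-f_i(\sigma)-\delta f_i(\Delta_+)
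\]
lie in $[0,g(\delta)]$. Subtracting them and summing with weights $c_i$ gives $|f(\rho)-f(\sigma)|\leq\delta L+g(\delta)\sum_i|c_i|$. The claim follows because $g$ is increasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Applying the common channel to every $A_t$ yields a single state on $XZE^n\Et^n$. Define
\begin{equation}
R_t\coloneqq\Et_1\ldots\Et_{t-1}E_{t+1}\ldots E_n\,,\qquad F_t\coloneqq E_1\ldots E_{t-1}\Et_{t+1}\ldots\Et_n\,,
\end{equation}
and note that these two systems are disjoint. For $W\in\{\emptyset,X,XZ\}$ and $Y\in\{E_t,\Et_t\}$, put
\begin{equation}
m_t(Y|W)\coloneqq\tfrac12\big(H(Y|R_tW)+H(Y|F_tW)\big)\,.
\end{equation}
We can replace $E^n$ by $\Et^n$ one system at a time, either from left to right or from right to left. When the $t$-th system is replaced, the others form $R_t$ in the first case and $F_t$ in the second. Averaging the two telescopic sums gives
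\begin{equation}
H(\Et^n|W)-H(E^n|W)=\sum_{t=1}^n\big(m_t(\Et_t|W)-m_t(E_t|W)\big)\,.
\label{eq:telescope}
\end{equation}
On every state of $YR_tF_tXZ$ that is classical on $XZ$, we have
\begin{equation}
0\leqt{(i)}m_t(Y|XZ)\leqt{(ii)}m_t(Y|X)\leqt{(ii)}m_t(Y|\emptyset)\leqt{(ii)}H(Y)\leq\log|E|\,.
\label{eq:chain}
\end{equation}
Here, (i)~is weak monotonicity, $H(Y|R_t)+H(Y|F_t)\geq0$, applied for each value of $XZ$, and (ii)~is strong subadditivity~\cite{LiebRuskai}. Consequently, each of the functions
\begin{equation}
f_{t,1}(Y)\coloneqq m_t(Y|\emptyset)\,,\quad f_{t,2}(Y)\coloneqq f_{t,1}(Y)-m_t(Y|X)\,,\quad f_{t,3}(Y)\coloneqq f_{t,2}(Y)+m_t(Y|XZ)
\end{equation}
lies between $0$ and $H(Y)$. It follows that $f_t(Y)\coloneqq f_{t,j}(Y)-bH(Y)$ takes values in an interval of length $\log|E|$. The absolute values of its coefficients add up to $j+b$.

By~\eqref{eq:telescope}, the expression inside the absolute value in~\eqref{eq:main} equals $\sum_t\big(f_t(\Et_t)-f_t(E_t)\big)$. The states of $E_tR_tF_tXZ$ and $\Et_tR_tF_tXZ$ arise by applying $\MM$ and $\tilde\MM$ to the same state of $A_tR_tF_tXZ$, so their trace distance is at most $\e$. Applying Lemma~\ref{lem:AFW} to each term concludes the proof.
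\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Improved bounds for approximately degradable channels}

\begin{prop}\label{prop:upper}
Let $\Theta$ be an $\e$-degrading channel for $\NN$. Then
\begin{align}
Q(\NN)&\leq U_\Theta(\NN)+\e\log|E|+g(\e)\,,&Q(\NN)&\leq I_c(\NN)+\e\log|E|+2g(\e)\,,\label{eq:Q_upper}\\
P(\NN)&\leq U_\Theta(\NN)+\e\log|E|+3g(\e)\,,&P(\NN)&\leq I_c(\NN)+\e\log|E|+4g(\e)\,.\label{eq:P_upper}
\end{align}
\end{prop}

Since $g(\e)-h_2(\e)\leq2\e^2\log2$, the bounds~\eqref{eq:Q_upper} improve on~\eqref{eq:BLT1} and~\eqref{eq:BLT2} whenever $|E|\geq5$, and for all $|E|\geq2$ when $\e\leq1/7$.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $G$ be the environment of a Stinespring dilation of $\Theta$. As in~\cite{Sutter}, strong subadditivity gives, for every input,
\begin{equation}
H(B^n)-H(\Et^n)=H(G^n|\Et^n)\leq\sum_tH(G_t|\Et_t)=\sum_t\big(H(B_t)-H(\Et_t)\big)\,.
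\label{eq:subadd}
\end{equation}
Set $\Gamma_j\coloneqq H(B^n)-H(\Et^n)+\phi_j(\Et^n)-\phi_j(E^n)$. We combine~\eqref{eq:subadd} with Theorem~\ref{thm:main} for the pair $\NN^c$, $\Theta\circ\NN$. The choices $b=0$ and $b=1$ yield, respectively,
\begin{align}
\Gamma_j&\leq\sum_t\big(H(B_t)-H(\Et_t)\big)+n\big(\e\log|E|+j\,g(\e)\big)\,,\\
\Gamma_j&\leq\sum_t\big(H(B_t)-H(E_t)\big)+n\big(\e\log|E|+(j+1)\,g(\e)\big)\,.
\end{align}
The two sums are at most $nU_\Theta(\NN)$ and $nI_c(\NN)$. As $\Gamma_1=H(B^n)-H(E^n)$, this proves~\eqref{eq:Q_upper}.

For the private capacity, extend the input $\omega_{XA^n}$ by a classical system $Z$ so that $A^n$ is pure given $XZ$. Then
\begin{equation}
\begin{aligned}
I(X:B^n)-I(X:E^n)&=H(B^n)-I(Z:B^n|X)-H(B^n|XZ)-I(X:E^n)\\
&\leqt{(i)}H(B^n)-I(Z:\Et^n|X)-\phi_3(E^n)\\
&\eqt{(ii)}\Gamma_3\,.
\end{aligned}
\end{equation}
In~(i) we used data processing and the identity $H(B^n|XZ)=H(E^n|XZ)$, which holds by purity. In~(ii) we used $\phi_3(Y)=H(Y)-I(Z:Y|X)$. Together with~\eqref{eq:capacities}, this proves~\eqref{eq:P_upper}.
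\end{proof}

\subsection{Approximately antidegradable channels}

A channel $\NN$ is \deff{$\boldsymbol{\e}$-antidegradable}~\cite{Sutter} if $\frac12\|\NN-\Theta\circ\NN^c\|_\diamond\leq\e$ for some channel $\Theta_{E\to\tilde B}$ with $\tilde B\simeq B$.

\begin{prop}
Every $\e$-antidegradable channel satisfies $Q(\NN)\leq P(\NN)\leq\e\log|B|+2g(\e)$. For all $\e\in[0,1]$ and $|B|\geq2$ there is such a channel with $Q(\NN)=\e\log(|B|-1)$.
\end{prop}

\begin{proof}
By data processing, $I(X:B^n)-I(X:E^n)\leq\phi_2(B^n)-\phi_2(\tilde B^n)$. The channels $\NN$ and $\Theta\circ\NN^c$ are jointly realisable, so the bound follows from Theorem~\ref{thm:main}. The erasure channel on $\C^d$ with erasure probability $(1-\e)/2$ is $\e$-antidegradable, with $\Theta$ the identity. It has $|B|=d+1$ and $Q=\e\log d$~\cite{BDS}.
\end{proof}

\section{Limits to further improvement}\label{sec:limits}

We now come to the examples.

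\begin{thm}\label{thm:examples}
There are universal constants $C$ and $d_0$ such that the following holds for all $\e\in(0,1]$ and all integers $d\geq d_0$.
\begin{enumerate}
\item[(a)] There are a channel $\NN$ with $|E|\leq3d$ and an $\e$-degrading channel $\Theta$ for it such that $U_\Theta(\NN)=0$ and $Q(\NN)\geq\e\log d$.
\item[(b)] There is an $\e$-degradable channel with $|E|\leq d(\log d)^C$ such that
\begin{equation}
I_c(\NN)\leq C\e\log\log d\,,\qquad P(\NN)\geq\e\log d\,.
\end{equation}
\item[(c)] If $d$ is a perfect cube, there is an $\e$-degradable channel with $|E|\leq d(\log d)^C$ such that
\begin{equation}
I_c(\NN)\leq C\e\log\log d\,,\qquad Q(\NN)\geq\tfrac12I_c\big(\NN^{\otimes2}\big)\geq\tfrac23\,\e(1-2\e)\log d-\e\log4\,.
\end{equation}
\end{enumerate}
\end{thm}

Let $c(Q,I_c)$ be the infimum of all $c$ for which there is a function $f:(0,1]\to\mathbb{R}$ such that
\begin{equation}
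Q(\NN)\leq I_c(\NN)+c\,\e\log|E|+f(\e)
\end{equation}
whenever $\NN$ has an $\e$-degrading channel $\Theta$. Define $c(P,I_c)$, $c(Q,U_\Theta)$, and $c(P,U_\Theta)$ in the same way.

\begin{cor}
It holds that $c(P,I_c)=c(P,U_\Theta)=c(Q,U_\Theta)=1$ and $\frac23\leq c(Q,I_c)\leq1$.
\end{cor}

\begin{proof}
The upper bounds are Proposition~\ref{prop:upper}. For the lower bounds, let $d\to\infty$ at fixed $\e$ in Theorem~\ref{thm:examples}, and use $P\geq Q$. In case~(c), subsequently let $\e\to0$.
\end{proof}

\subsection{A family of approximately degradable channels}

All three examples have the same form. Let $A=\C^d\otimes\C^d$ and $B_0\simeq E_0\simeq\C^d$. Take unitaries $W_y:A\to B_0E_0$ indexed by a finite set $\mathcal{K}$ of \deff{keys}. Add two labels $\pm$, where $W_+$ is the identity and $W_-$ is the swap. Set $p_\pm=(1-\e)/2$ and $p_y=\e/|\mathcal{K}|$ for $y\in\mathcal{K}$, and define $\NN$ by the isometry
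\begin{equation}
\ket{\psi}\longmapsto\sum_{y\in\mathcal{K}\cup\{\pm\}}\sqrt{p_y}\;W_y\ket{\psi}\otimes\ket{y}_{B_1}\ket{y}_{E_1}\,,\qquad B=B_0B_1\,,\quad E=E_0E_1\,.
\label{eq:family}
\end{equation}
Thus $|E|=d(|\mathcal{K}|+2)$, and both parties learn the label $y$.

Let $\Theta$ be any channel that reads the label and, if it is $\pm$, flips it and leaves $B_0$ untouched. Then $\NN^c-\Theta\circ\NN$ is $\e$ times a difference of two channels, so $\Theta$ is $\e$-degrading. The contributions of the labels $\pm$ cancel in the coherent information, which leaves
\begin{equation}
I_c(\NN)=\e\,\max_\rho\frac1{|\mathcal{K}|}\sum_{y\in\mathcal{K}}\big(H(B_0)_y-H(E_0)_y\big)\,.
\label{eq:Ic_family}
\end{equation}
Here the subscript $y$ refers to the state $W_y\rho W_y^\dagger$. The same cancellation occurs in $I(X:B)-I(X:E)$ and in $U_\Theta(\NN)$.

\begin{proof}[Proof of Theorem~\ref{thm:examples}(a)]
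Take a single key, whose unitary is the identity. By~\eqref{eq:Ic_family}, $Q(\NN)\geq I_c(\NN)=\e\log d$. On this key, let $\Theta$ keep the label and replace $B_0$ by the maximally mixed state. Then $U_\Theta(\NN)=\e\max_\rho\big(H(B_0)-\log d\big)=0$.
\end{proof}

In the other two examples the unitaries are random. Set $\lambda\coloneqq5\log d$. We will need four standard facts.
\begin{enumerate}
\item[(F1)] For $d\geq3$, the entanglement entropy is a $\lambda$-Lipschitz function of a unit vector in $\C^d\otimes\C^d$, with respect to the Euclidean norm~\cite[Lemma~III.2]{HLW}.
\item[(F2)] Let $U_1,\ldots,U_M$ be independent Haar unitaries on $\C^a$, and let $f$ be $\ell$-Lipschitz for the metric $\big(\sum_i\|U_i-U_i'\|_2^2\big)^{1/2}$. Then $\Pr\{f\geq\EE f+t\}\leq\exp\big(-at^2/(12\ell^2)\big)$~\cite[Corollary~17]{Meckes}. The same bound applies to $-f$.
\item[(F3)] For $\eta\leq1$, every subset of the unit ball of a normed space of real dimension $M$ contains an $\eta$-net with at most $(3/\eta)^M$ elements.
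\item[(F4)] If $\tau$ is obtained from a state $\omega_{Y_1Y_2R}$ by a Haar unitary on $Y_1Y_2$, then
\begin{equation}
\EE\Tr\tau_{Y_1R}^2\leq\frac{\Tr\omega_R^2}{|Y_1|}+\frac{\Tr\omega_{Y_1Y_2R}^2}{|Y_2|}\,.
\end{equation}
Indeed, with $a=|Y_1|$ and $b=|Y_2|$, twirling the swap of two copies of $Y_1$ gives $\frac{a(b^2-1)}{a^2b^2-1}$ times the identity plus $\frac{b(a^2-1)}{a^2b^2-1}$ times the swap of two copies of $Y_1Y_2$.
\end{enumerate}
We also use repeatedly that a random state satisfies $\EE S(\tau)\geq-\log\EE\Tr\tau^2$.

\subsection{The private capacity}

\begin{lemma}\label{lem:controlled}
Let $d$ be sufficiently large and $K\coloneqq\lceil\lambda^3\rceil$. There are unitaries $V_{y,u}$ on $\C^d$, for $y\in[K]$ and $u\in[d]$, such that for every non-empty $T\subseteq[d]$ and all unit vectors $(v_u)_{u\in T}$,
\begin{equation}
\frac1K\sum_{y=1}^KS\bigg(\frac1{|T|}\sum_{u\in T}V_{y,u}\ketbra{v_u}V_{y,u}^\dagger\bigg)\geq\log|T|-3\,.
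\label{eq:controlled}
\end{equation}
\end{lemma}

\begin{proof}
Choose the $V_{y,u}$ independently from the Haar measure, and put
\begin{equation}
W_y\coloneqq\sum_u\ketbra{u}\otimes V_{y,u}\,.
\label{eq:W_private}
\end{equation}
Fix $T$ with $|T|=s$, and let $\psi=s^{-1/2}\sum_{u\in T}\ket{u}\ket{v_u}$. The left-hand side of~\eqref{eq:controlled}, which we call $f(\psi)$, is the average entanglement entropy of the vectors $W_y\psi$.

Each state in~\eqref{eq:controlled} has expected purity at most $1/s+1/d\leq2/s$, so $\EE f(\psi)\geq\log(s/2)$. By~(F1), $f(\psi)$ is a $\lambda/\sqrt{sK}$-Lipschitz function of the unitaries. Hence~(F2) gives
\begin{equation}
\Pr\big\{f(\psi)<\log(s/2)-1\big\}\leq e^{-ds\lambda/12}\,.
\end{equation}
There are at most $d^s$ sets $T$ of size $s$. For each of them, (F3) provides a $1/\lambda$-net of the vectors $\psi$ with at most $(3\lambda)^{2ds}$ elements. For large $d$ we have $\sum_{s\geq1}d^s(3\lambda)^{2ds}e^{-ds\lambda/12}<1$, so some choice of unitaries achieves $f\geq\log(s/2)-1$ on all the nets. By~(F1), it achieves $f\geq\log(s/2)-2$ everywhere.
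\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}(b)]
Use the unitaries~\eqref{eq:W_private} in~\eqref{eq:family}. Encode a uniformly random $u\in[d]$ as $\ketbra{u}$ tensored with the maximally mixed state. For every key, $B_0$ holds $u$ and $E_0$ is maximally mixed. Therefore $P(\NN)\geq\e\log d$.

Now consider an arbitrary input, and let $r_u\tau_u$ be its diagonal blocks with respect to the first factor, where $r$ is a probability distribution and the $\tau_u$ are states. For every key, the state of $B_0$ has diagonal $r$, so $H(B_0)_y\leq H(r)$. The state of $E_0$ is $\sum_ur_uV_{y,u}\tau_uV_{y,u}^\dagger$.

Relabel so that $r_1\geq\cdots\geq r_d$, and set $r_{d+1}=0$. Then $r$ is the mixture of the uniform distributions on $[s]$ with weights $w_s=s(r_s-r_{s+1})$. Decomposing each $\tau_u$ into pure states, we can write the state of $E_0$ as a mixture of states of the form in~\eqref{eq:controlled}, with weights and vectors that do not depend on $y$. Thus
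\begin{equation}
H(r)-\log(1+\log d)\leqt{(i)}\sum_ur_u\log u\leqt{(ii)}\sum_sw_s\log s\leqt{(iii)}\frac1K\sum_yH(E_0)_y+3\,.
\end{equation}
Here, (i)~is the non-negativity of the relative entropy between $r$ and the distribution proportional to $1/u$; (ii)~holds because $u\leq s$ on $[s]$; and (iii)~follows from concavity and Lemma~\ref{lem:controlled}. By~\eqref{eq:Ic_family}, $I_c(\NN)\leq\e\big(3+\log(1+\log d)\big)$. Finally, $|E|=d(K+2)$ is of the required size.
\end{proof}

\subsection{The quantum capacity}

Let $d=q^3$. Write the first factor of $A$ as $A_1A_3$ and the second as $A_2A_4$, with $|A_1|=|A_2|=q^2$ and $|A_3|=|A_4|=q$. The keys are pairs $(x,z)\in[K]^2$. The unitary $W_{x,z}$ first applies $U_x\otimes V_x$ and then $T_z$, where
\begin{equation}
U_x:A_1\to C_1D_1\,,\qquad V_x:A_2\to C_2D_2\,,\qquad T_z:D_1D_2A_3A_4\to B_0C_3\,.
\label{eq:network}
\end{equation}
All the $C_i$ and $D_i$ have dimension $q$, and $E_0\coloneqq C_1C_2C_3$. We abbreviate $D\coloneqq D_1D_2A_3A_4$.

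The idea is as follows. A sender who does not know the key cannot prevent $E_0$ from being almost maximally mixed. On the other hand, $E_0$ contains half of $A_1$ and half of $A_2$, while $T_z$ hides each of the other two halves from $B_0$. A purification of $A_1$ or of $A_2$ is therefore strongly correlated with the environment and almost uncorrelated with the receiver.

Choose all the unitaries in~\eqref{eq:network} independently from the Haar measure, and set
\begin{equation}
K\coloneqq\lceil\lambda^{15}\rceil\,,\qquad L\coloneqq4\lambda^{12}\,,\qquad r\coloneqq\lfloor q^2/L\rfloor\,.
\end{equation}
For a vector $\varphi$ on a system that contains $C_1C_2$, define the seminorm $\nu(\varphi)\coloneqq\max_\Pi\|\Pi\varphi\|$, where $\Pi$ ranges over projectors of rank $r$ on $C_1C_2$. Its square is the sum of the $r$ largest eigenvalues of the marginal $\varphi_{C_1C_2}$, and $\nu(\varphi)\leq\|\varphi\|$.

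\begin{lemma}\label{lem:first_layer}
With probability tending to $1$ as $q\to\infty$, every unit vector $\psi\in A$ satisfies
\begin{equation}
\frac1K\sum_x\nu\big((U_x\otimes V_x)\psi\big)\leq\frac1\lambda\,.
\end{equation}
\end{lemma}

\begin{proof}
We first consider unit vectors $\psi\in A_1A_2$, and denote the left-hand side by $f(\psi)$. Put $\varphi=(U_x\otimes V_x)\psi$. Two applications of~(F4) give $\EE\Tr\varphi_{C_1C_2}^2\leq4/q^2$. Since $\nu(\varphi)^4\leq r\Tr\varphi_{C_1C_2}^2$, we obtain $\EE f(\psi)\leq(4/L)^{1/4}=\lambda^{-3}$.

Suppose that $\psi$ is maximally entangled of Schmidt rank $k$. Then $f(\psi)$ is a $\sqrt{2/(kK)}$-Lipschitz function of the unitaries, and~(F2) gives
\begin{equation}
\Pr\big\{f(\psi)>2\lambda^{-3}\big\}\leq\exp\big(-q^2k\lambda^9/24\big)\,.
\end{equation}
Such a vector is specified by two isometries $\C^k\to\C^{q^2}$. Applying~(F3) to each of them in operator norm, we find a $\lambda^{-3}$-net of these vectors with at most $(6\lambda^3)^{4q^2k}$ elements. By a union bound over the nets and over $k$, with probability tending to $1$ we have $f\leq3\lambda^{-3}$ on all maximally entangled vectors of all ranks. Assume from now on that this event occurs.

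Let $\psi\in A_1A_2$ have Schmidt coefficients $\alpha_1\geq\cdots\geq\alpha_{q^2}$, with $\sum_k\alpha_k^2=1$ and $\alpha_{q^2+1}=0$. Then $\psi=\sum_k(\alpha_k-\alpha_{k+1})\sqrt k\,\Phi_k$, where $\Phi_k$ is maximally entangled of rank $k$. By Cauchy--Schwarz,
\begin{equation}
\sum_k(\alpha_k-\alpha_{k+1})\sqrt k=\sum_k\alpha_k\big(\sqrt k-\sqrt{k-1}\big)\leq\sum_k\frac{\alpha_k}{\sqrt k}\leq\sqrt{1+2\log q}\,.
\end{equation}
As $f$ is a seminorm and $\lambda=15\log q$, we conclude that $f(\psi)\leq3\lambda^{-3}\sqrt{1+2\log q}\leq\lambda^{-2}$.

Finally, write a unit vector in $A$ as $\psi=\sum_i\sqrt{w_i}\,\psi_i\otimes\ket{i}_{A_3A_4}$, with unit vectors $\psi_i\in A_1A_2$. Then
\begin{equation}
\nu\big((U_x\otimes V_x)\psi\big)^2\leq\sum_iw_i\,\nu\big((U_x\otimes V_x)\psi_i\big)^2\leq\sum_iw_i\,\nu\big((U_x\otimes V_x)\psi_i\big)\,.
\end{equation}
The average of the right-hand side over $x$ is at most $\lambda^{-2}$. The claim follows by Jensen's inequality.
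\end{proof}

\begin{lemma}\label{lem:second_layer}
With probability tending to $1$ as $q\to\infty$, every unit vector $\varphi\in C_1C_2D$ satisfies
\begin{equation}
\frac1K\sum_zH(E_0)_{T_z\varphi}\geq\log d-\log(3L)-2-\sqrt2\,\lambda\,\nu(\varphi)\,.
\label{eq:second_layer}
\end{equation}
\end{lemma}

\begin{proof}
Denote the left-hand side by $f(\varphi)$. Let $\mathcal{F}$ be the set of unit vectors with $\|\varphi_{C_1C_2}\|_\infty=\|\varphi_D\|_\infty\leq2L/q^2$. For $\varphi\in\mathcal{F}$, (F4) bounds the expected purity of $E_0$ by $(2L+1)/q^3$. Hence $\EE f(\varphi)\geq\log d-\log(3L)$.

Moreover, $\|(T-T')\varphi\|^2\leq\|\varphi_D\|_\infty\|T-T'\|_2^2$. By~(F1), $f(\varphi)$ is therefore an $\ell$-Lipschitz function of the $T_z$, with $\ell^2=2L\lambda^2/(q^2K)$, and~(F2) gives
\begin{equation}
\Pr\big\{f(\varphi)<\log d-\log(3L)-1\big\}\leq\exp\big(-q^6\lambda/96\big)\,.
\end{equation}
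The set $\mathcal{F}$ contains a $1/\lambda$-net with at most $(3\lambda)^{2q^6}$ elements. So, with probability tending to $1$, we have $f\geq\log d-\log(3L)-2$ on all of $\mathcal{F}$.

Now let $\varphi$ be arbitrary. If $\nu(\varphi)^2>1/2$, the right-hand side of~\eqref{eq:second_layer} is negative. Otherwise, delete the $r$ largest terms of the Schmidt decomposition across $C_1C_2:D$, and normalise to obtain $\varphi'$. The remaining eigenvalues were at most $1/(r+1)\leq L/q^2$ before normalisation, so $\varphi'\in\mathcal{F}$. In addition,
\begin{equation}
\|\varphi-\varphi'\|^2=2-2\sqrt{1-\nu(\varphi)^2}\leq2\nu(\varphi)^2\,.
\end{equation}
One more application of~(F1) proves~\eqref{eq:second_layer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}(c)]
We need a third property of the unitaries. For $i\in\{1,2\}$, let $D_i$ be maximally entangled with a copy $D_i'$, and let the rest of $D$ be maximally mixed. Apply $T_z$, and set
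\begin{equation}
\delta_{z,i}\coloneqq4\log q-H(B_0D_i')\geq0\,.
\end{equation}
By~(F4), the expected purity of $B_0D_i'$ is at most $q^{-3}q^{-1}+q^{-1}q^{-3}=2q^{-4}$, so $\EE\,\delta_{z,i}\leq\log2$. By Markov's inequality, with probability at least $1/2$,
\begin{equation}
\frac1{2K}\sum_{z,i}\delta_{z,i}\leq\log4\,.
\label{eq:hiding}
\end{equation}
For large $q$ we can thus fix unitaries that satisfy~\eqref{eq:hiding} and the conclusions of Lemmas~\ref{lem:first_layer} and~\ref{lem:second_layer}. The resulting channel~\eqref{eq:family} has $|E|=d(K^2+2)$.

\emph{One use.} Combining the two lemmas shows that for every pure input the average of $H(E_0)$ over the keys is at least $\log d-\log(3L)-4$. By concavity, the same holds for mixed inputs. Since $H(B_0)\leq\log d$, Eq.~\eqref{eq:Ic_family} gives
\begin{equation}
I_c(\NN)\leq\e\big(\log(3L)+4\big)=O(\e\log\log d)\,.
\end{equation}

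\emph{Two uses.} Mark the systems of the second use with a prime. Let $A_1A_1'$ and $A_2A_2'$ be maximally entangled, and let $A_3A_4A_3'A_4'$ be maximally mixed. The coherent information of this input is $\sum_{y,y'}p_yp_{y'}J(y,y')$, where
\begin{equation}
J(y,y')\coloneqq H(B_0B_0')-H(E_0E_0')
\end{equation}
is evaluated for the labels $y,y'$. There are three cases.

If both labels are signs, then $J(-y,-y')=-J(y,y')$, so these terms cancel. If both are keys, the Araki--Lieb inequality gives $J\geq-H(B_0B_0'E_0E_0')=-4\log q$.

Suppose that $y=(x,z)$ and $y'=+$, so that $B_0'=A_1'A_3'$ and $E_0'=A_2'A_4'$. The systems $A_3'$ and $A_4'$ are uncorrelated with all the others, and their entropies cancel. After $U_x\otimes V_x$, we can factorise $A_i'=C_i'D_i'$ so that $C_iC_i'$ and $D_iD_i'$ are maximally entangled. Then
\begin{equation}
H(B_0A_1')\eqt{(i)}\log q+H(B_0D_1')=5\log q-\delta_{z,1}\,,\qquad H(E_0A_2')\eqt{(ii)}H(C_1C_3D_2')\leq3\log q\,.
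\end{equation}
Here, (i)~holds because $C_1'$ is correlated only with $C_1$, and (ii)~because $C_2C_2'$ is pure. Hence $J\geq2\log q-\delta_{z,1}$. For $y'=-$, the same argument gives $J\geq2\log q-\delta_{z,2}$. The input is symmetric under exchange of the two uses, so these estimates also cover the case where $y$ is a sign and $y'$ is a key.

Adding up the three cases and using~\eqref{eq:hiding}, we find
\begin{equation}
I_c\big(\NN^{\otimes2}\big)\geq2\e(1-\e)(2\log q-\log4)-4\e^2\log q\geq4\e(1-2\e)\log q-2\e\log4\,.
\end{equation}
Since $\log q=\frac13\log d$, this completes the proof.
\end{proof}

\subsection{Origin of the constant \texorpdfstring{$2/3$}{2/3}}

In the last proof, the second use of the channel delivers one of two auxiliary systems, $R=A_1'$ and $F=A_2'$, to the receiver and the other to the environment. Each of the two is purified by the input $A$. The next result shows that, to leading order, no channel gains more than ours from assistance of this kind.

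\begin{prop}\label{prop:barrier}
Let $\MM_{A\to B}$ be a channel with environment $E$, and let $\omega_{ARF}$ be a state with $I(A:R)=2H(R)$ and $I(A:F)=2H(F)$. Then
\begin{equation}
J\coloneqq\tfrac12\big(H(BR)-H(EF)\big)+\tfrac12\big(H(BF)-H(ER)\big)\leq I_c(\MM)+\tfrac23\log|E|\,.
\end{equation}
\end{prop}

\begin{proof}
Note that $2J=H(B|R)+H(B|F)-H(E|R)-H(E|F)$. Measure $R$ in an orthonormal basis, with outcome $Z$. By data processing, $H(B|R)\leq H(B|Z)$. If $G$ purifies $ER$, then $H(E|Z)=H(G|Z)\leq H(G)=H(ER)$. Therefore
\begin{equation}
H(B|R)-H(E|R)\leq H(B|Z)-H(E|Z)+H(R)\leq I_c(\MM)+H(R)\,.
\end{equation}
Adding the same inequality for $F$ gives
\begin{equation}
2J\leq2I_c(\MM)+H(R)+H(F)\,.
\label{eq:barrier1}
\end{equation}
On the other hand, by weak monotonicity,
\begin{equation}
2H(F)=I(F:BE)=I(F:B)+H(E|B)-H(E|BF)\leq I(F:B)+H(E)+H(E|R)\,.
\end{equation}
This rearranges to $H(B|F)-H(E|R)\leq H(B)+H(E)-2H(F)$. Averaging with the inequality in which $R$ and $F$ are exchanged, and using $H(B)\leq I_c(\MM)+H(E)$, we obtain
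\begin{equation}
J\leq I_c(\MM)+2H(E)-H(R)-H(F)\,.
\label{eq:barrier2}
\end{equation}
The sum of~\eqref{eq:barrier1} and~\eqref{eq:barrier2} reads $3J\leq3I_c(\MM)+2H(E)$.
\end{proof}

\section{Conclusion}

We have found the optimal coefficient of $\e\log|E|$ in three of the four bounds of Proposition~\ref{prop:upper}, and confined the fourth to $[2/3,1]$. The main open question is the exact value of $c(Q,I_c)$. Proposition~\ref{prop:barrier} points towards $2/3$, but it does not prove this, because the systems $R_t$ and $F_t$ in the proof of Theorem~\ref{thm:main} need not be purified by a single channel input.

Our examples concern the regime of large dimension. We have not optimised the dimension-independent terms, and we do not know whether the $\log\log|E|$ losses in~\eqref{eq:intro_P} and~\eqref{eq:intro_Q} are necessary. It would also be interesting to replace the random unitaries by explicit ones.

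\end{document}
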